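# MUTUAL REASSURANCE AND THE SECOND BEST IN ONE-ARM BANDIT GAMES

Claude

*Autonomous unpublished manuscript*

In the one-arm bandit game of Rosenberg, Solan, and Vieille (2007), payoffs are private, exits are public and final, and a player lowers her cutoff while the others stay in. We ask whether the players gain from this. With a fixed number $N$ of players and a finite Kullback–Leibler divergence, the gain vanishes as they become patient: every equilibrium pays the same as keeping the one-player cutoff until the first exit. In the same limit, a planner who dictates strategies but cannot pool observations does best by having the players act as if they were $N$ times more impatient. With two players, any discount factor, beliefs with full support, and a prior above the one-player cutoff, every equilibrium is Pareto dominated by a profile with higher cutoffs. With normal payoffs and a number of players that grows with patience, the ratio of equilibrium to second-best losses is unbounded.

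KEYWORDS: Social learning, one-arm bandit, cutoff strategies, constrained efficiency.

## INTRODUCTION

A PLAYER WHO SEES OTHERS persist with a risky activity has a reason to persist as well. Rosenberg, Solan, and Vieille (2007), henceforth RSV, made this precise for players who operate one-arm bandits of a common type and observe only their own payoffs and each other's exits. In equilibrium, a player drops out when her private belief falls below a cutoff. With two players, this cutoff lies below that of a lone player and declines for as long as the opponent is active. We call this *reassurance*.

Responding to reassurance is individually optimal. But exit is the only way to pass on bad news, and a reassured player passes it on later. Would the players lose anything if none of them lowered her cutoff? Which cutoffs would they choose if they could commit?

Our main results answer both questions for a fixed number $N$ of patient players, assuming that the Kullback–Leibler divergence $D$ of the low payoff distribution from the high one is finite. Payoffs are not normalized, and our error terms vanish relative to the payoff of a *single stage*.

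First, reassurance is worth nothing in the limit. It divides by $N$ the probability that a player abandons a good machine, and this gain is exactly offset by the additional time spent on bad machines.

Second, the players could do strictly better. The best of all strategy profiles can be matched by multiplying by $N$ the equilibrium cutoffs used before the first exit. Any equilibrium of the game with an $N$ times higher discount rate does so. Each player then saves the equivalent of $(\ln N-1+1/N)/D$ stages on a bad machine.

The intuition is as follows. When players are patient and the machines are bad, the first exit is followed at once by all the others. When the machines are good, a mistaken exit is almost never imitated, because the others have accumulated good news of their own. A player who raises her cutoff therefore bears the whole risk of a mistake, while the time she saves is saved by all $N$ players.

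We add two results outside this limit. For two players and any discount factor, under a support condition and a prior above the one-player cutoff, both players gain from raising one equilibrium cutoff each. For normal payoffs, when $N$ grows as a power of $1/(1-\delta)$, where $\delta$ is the discount factor, a nonvanishing share of the equilibrium loss is avoidable. Almost all of it is avoidable if the power is at least one.

With public payoffs, the familiar inefficiency is too little experimentation (Bolton and Harris (1999), Keller, Rady, and Cripps (2005)). In the latter paper, the planner acts like a lone player who is $N$ times *more* patient. That observational learning causes delay is known from Chamley and Gale (1994) and from Murto and Välimäki (2011), whose players receive conclusive signals. Renault, Solan, and Vieille (2025) found over-experimentation with private conclusive signals and reversible choices, relative to a planner who sees all outcomes. Harel, Mossel, Strack, and Tamuz (2021) showed how mutual reassurance slows the learning of myopic agents. Karamched, Stolarczyk, Kilpatrick, and Josić (2020) studied the evidence conveyed by inaction, and the wave that follows a first decision, when thresholds are exogenous.

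Our benchmark respects the players' information constraints, as in the analyses of herding by Vives (1997) and Smith, Sørensen, and Tian (2021). For a related team problem in which stopping is observed, Nayyar and Teneketzis (2010) described the form of optimal policies. We know of no earlier determination of the second-best value of the RSV game, or of its distance from equilibrium. Our treatment of the one-player problem follows Lorden (1977).

Section 1 contains the model and the results, and Section 2 some comments. The proofs are in the Appendix.

## 1. MODEL AND RESULTS

### 1.1. *The Game*

There are $N\ge2$ players with discount factor $\delta\in(0,1)$. Their machines have a common type, which is high ($H$) with probability $p_0\in(0,1)$ and low ($L$) otherwise. At each stage $n\ge0$, the active players simultaneously decide whether to drop out for good. A player $i$ who stays receives a privately observed payoff $X_n^i$. A player who has left receives zero. Exits at stage $n$ are observed before stage $n+1$.

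Given the type, payoffs are i.i.d. across players and stages. They have density $f_H$ and mean $\overline\theta>0$, or density $f_L$ and mean $\underline\theta<0$. We write $\mathbf P_H,\mathbf P_L$ for the conditional probabilities, and $\xi$ for the log-likelihood ratio $\ln(f_H/f_L)$ of one payoff. We maintain the assumption of RSV.

ASSUMPTION A: The two payoff distributions are equivalent, and $\xi$ has a density.

We set $D:=-\mathbf E_L[\xi]\in(0,\infty]$.

A strategy may depend on the player's past payoffs, on past exits, and on a private randomization device. Equilibrium means Nash equilibrium. We denote by $t^i$ the stage at which player $i$ drops out. Her *private belief* $p_n^i$ is the probability of $H$ given $X^i_0,\dots,X^i_{n-1}$.

A lone player drops out at $\sigma^i:=\inf\{n:p^i_n\le\pi_*\}$, where the cutoff $\pi_*$ depends on $\delta$. RSV showed that equilibria exist and are in cutoff strategies. In particular, as long as all players are active, player $i$ drops out when $p_n^i\le\pi_n^i(\blacktriangle)$. We take $\pi^i_n(\blacktriangle)$ to be the private belief at which she is indifferent.

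#### 1.1.1. *Losses and the second best*

Set
$$R:=\frac{p_0\,\overline\theta}{(1-p_0)\,|\underline\theta|\,(1-\delta)},\qquad K:=\ln R .$$
The expected discounted payoff of player $i$ equals $p_0\overline\theta/(1-\delta)-(1-p_0)|\underline\theta|\,\Lambda^i$, where
$$\Lambda^i:=R\,\mathbf E_H\big[\delta^{t^i}\big]+\mathbf E_L\Big[\sum_{n<t^i}\delta^n\Big].\tag{1}$$
We call $\Lambda^i$ her *loss*, and its two terms her *high-state* and *low-state* losses. The unit is one stage spent on a low machine.

DEFINITION 1: The *second-best loss* $\Lambda^*$ is the infimum of $\frac1N\sum_i\Lambda^i$ over all strategy profiles.

The infimum is not restricted to symmetric profiles or to cutoff strategies. Since the objective is linear, public randomization would not lower it.

### 1.2. *Main Results*

The first result holds for every discount factor.

THEOREM 2—Inefficiency: *Assume that $N=2$, that $p_0>\pi_*$, and that $p^i_1$ has full support. For every equilibrium, there are stages $n_1,n_2$ such that suitably raising $\pi^1_{n_1}(\blacktriangle)$ and $\pi^2_{n_2}(\blacktriangle)$, with all other cutoffs unchanged, makes both players strictly better off.*

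In the next two theorems, $\delta\to1$ while $N$, $p_0$, and the payoff distributions are fixed. Define
$$S(n):=\mathbf P_L(\sigma^i\ge n),\qquad B:=\mathbf E_L\big[\min_j\sigma^j\big]+1-\frac1N .$$
Both are computed from the one-player problem. The term $1-1/N$ accounts for the one-stage lag of those who follow the first exit.

THEOREM 3—Equilibrium: *Assume $D<\infty$. As $\delta\to1$, the following hold for each player $i$, uniformly over the profiles concerned.*

E1. *In every equilibrium, $\sup_n\big|\pi_n^i(\blacktriangle)/\pi_*-S(n)^{N-1}\big|\to0$.*

E2. *In every equilibrium,*
$$R\,\mathbf P_H(t^i<\infty)\to\frac1{ND},\qquad \mathbf E_L[t^i]=B+\frac{1-1/N}{D}+o(1),\qquad \Lambda^i=B+\frac1D+o(1).$$

E3. *Suppose instead that all players use the cutoff $\pi_*$ until somebody drops out, and that player $i$ behaves optimally afterward. Then again $\Lambda^i=B+1/D+o(1)$.*

THEOREM 4—Second Best: *Assume $D<\infty$, and let $\delta\to1$.*

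S1. *One has*
$$\Lambda^*=B+\frac1D-\frac{\ln N-1+1/N}{D}+o(1).$$

S2. *Define $\delta'$ by $1-\delta'=N(1-\delta)$. Every equilibrium of the game with discount factor $\delta'$, evaluated at $\delta$, gives each player the loss $\Lambda^*+o(1)$. Its cutoffs satisfy $\sup_n\big|\pi^i_n(\blacktriangle)/\pi_*-N\,S(n)^{N-1}\big|\to0$, where $\pi_*$ and $S$ refer to $\delta$.*

S3. *For any profiles with average loss $\Lambda^*+o(1)$, the average high-state loss tends to $1/D$, which is $N$ times its equilibrium limit.*

The table collects these limits.

| Profile | Cutoff divided by $\pi_*$ | $D\times$ high-state loss | $D\times$ (low-state loss $-\,B$) |
|---|---|---|---|
| No reassurance | $1$ | $1$ | $0$ |
| Equilibrium | $S(n)^{N-1}$ | $1/N$ | $1-1/N$ |
| Second best | $N\,S(n)^{N-1}$ | $1$ | $1-1/N-\ln N$ |

An informal computation explains the entries. Consider a player whose private belief approaches $\pi_*$ at a date when, in the low state, all others are still active with probability $U$. Using the cutoff $e^x\pi_*$ costs her $e^x/D$ in the high state. In the low state, with probability $U$, it advances every player's exit by $x/D$ stages. She minimizes $e^x-Ux$ and chooses $e^x=U$. The planner minimizes $e^x-NUx$ and chooses $e^x=NU$.

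Since the players are alike, $U$ is distributed as $V^{N-1}$, with $V$ uniform on $[0,1]$. The average loss is $B+\mathbf E[e^x-NUx]/D$, and this takes the same value for $e^x=U$ as for $e^x=1$.

#### 1.2.1. *Large games*

The gap in S1 grows as $\ln N$, whereas the losses are of order $K$. The next result treats the case in which the two are comparable.

THEOREM 5: *Assume that payoffs are normal, with the same variance under both types. Let $\delta\to1$ and $N\to\infty$, with $\ln N/K\to a\in(0,\infty)$. Then*
$$\frac{D\Lambda^*}{K}\to\big(\max\{1-\sqrt a,0\}\big)^2,$$
*whereas, along any equilibria,*
$$\liminf\ \min_i\frac{D\Lambda^i}{K}\ge\big(\sqrt{1+a}-\sqrt a\big)^2 .$$

The second constant exceeds the first for every $a>0$. For $a=1/2$, equilibrium losses are eventually more than three times the second-best loss. For $a\ge1$, the ratio tends to infinity.

## 2. COMMENTS AND EXTENSIONS

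### 2.1. *Pessimism*

Impatience is not the only remedy. Under the assumptions of Theorem 4, the second best is also attained, up to $o(1)$, by any equilibrium of players who all underestimate the prior odds of $H$ by a factor $N$. We prove this together with S2.

### 2.2. *Orders of Magnitude*

For fixed $N$, one has $B\sim K/D$. The gap in S1 is thus a vanishing fraction of the loss, and an analysis up to bounded terms would not detect it. The differences in behavior do not vanish: cutoffs and high-state losses differ by a factor $N$.

### 2.3. *Impatient Players*

We do not determine the second best for a fixed discount factor. The stages in Theorem 2 are late ones, and we do not claim that early cutoffs are also too low. We leave open whether Theorem 2 extends to more than two players.

## APPENDIX

Section A collects facts on best replies, and Section B proves Theorem 2. Section C reduces the patient game to the choice of first-exit rules. Sections D, E, and F prove the remaining theorems.

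## A: PRELIMINARIES

We regard $X_n^i$ as drawn for all $n$, whether or not player $i$ is active. Let $Z_n^i$ be the log-likelihood ratio of her first $n$ payoffs, and set $Y^i_n:=K+Z^i_n$. By Bayes' rule,
$$\frac{p_n^i}{1-p_n^i}=\frac{(1-\delta)|\underline\theta|}{\overline\theta}\,e^{Y_n^i}.\tag{2}$$
We omit the index $i$ when possible. For a stopping time $\tau$ of one player's private information, set
$$\alpha(\tau):=R\,\mathbf P_H(\tau<\infty)=\mathbf E_L\big[e^{Y_\tau};\tau<\infty\big].$$
Let $\sigma(x):=\inf\{n\ge0:Y_n\le x\}$, so that $\alpha(\sigma(x))\le e^x$. With $r:=\mathbf E_L[e^{\xi/2}]<1$, Markov's inequality gives
$$\mathbf P_L(Z_n>-x)\le e^{x/2}r^n.\tag{3}$$
Hence $m(x):=\mathbf E_L[\inf\{n:Z_n\le-x\}]$ satisfies $m(x)\le c_0(1+x)$ for all $x\ge0$ and some constant $c_0$.

Given a profile, let $\tau^i$ be the stage at which player $i$ drops out if she has seen no exit. The $\tau^i$ are independent given the type. Set
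$$T:=\min_j\tau^j,\qquad T^{-i}:=\min_{j\ne i}\tau^j,\qquad s_n^i:=\mathbf P_L(T^{-i}\ge n),\qquad h_n^i:=\mathbf P_H(T^{-i}\ge n).$$

### A.1. *Thresholds*

Fix the others' strategies, and a history of exits that has positive probability when player $i$ stays in. Let $\hat Y$ be $K$ plus the log-likelihood ratio of all that she has observed. A *plan* specifies, as a function of her future observations, the number $t\ge1$ of further stages for which she stays. Given the type, these observations are independent of her past payoffs.

Up to a positive factor, her remaining loss is $e^{\hat Y}$ if she drops out, and $e^{\hat Y}\mathbf E_H[\delta^t]+\mathbf E_L[\sum_{k<t}\delta^k]$ under the plan $t$. Expectations here are conditional on the history of exits. Define $\hat b$ by
$$e^{\hat b}=\inf_{t}\frac{\mathbf E_L[\sum_{k<t}\delta^k]}{1-\mathbf E_H[\delta^t]}.\tag{4}$$
She strictly prefers to drop out if $\hat Y<\hat b$, and to stay if $\hat Y>\hat b$.

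For a lone player, $\hat b$ is a constant $b_\delta$, and $\sigma^i=\sigma^i(b_\delta)$. In general $0\le\hat b\le b_\delta$, because the ratio in (4) is at least one and a plan may ignore the others.

### A.2. *The One-Player Problem*

LEMMA 6: *As $\delta\to1$, $b_\delta$ tends to a finite limit $b$. Moreover, for the walk $Y$ started at an arbitrary point $y$:*

(i) *For each $u>0$, the stopping time $\sigma(b+\ln u)$ minimizes $\mathbf E_L[u\tau+e^{Y_\tau}]$.*

(ii) *If $D<\infty$, then as $y\to\infty$ the overshoot $x-Y_{\sigma(x)}$ converges in law under $\mathbf P_L$, and, uniformly for bounded $x,x'$,*
$$\mathbf E_L[\sigma(x)-\sigma(x')]\to\frac{x'-x}{D},\qquad \mathbf E_L\big[e^{Y_{\sigma(x)}}\big]\to\frac{e^{x-b}}D .$$

PROOF: Let $\nu:=\inf\{n\ge1:Z_n\le0\}$ and $\beta:=\mathbf E_L[e^{Z_\nu}]=\mathbf P_H(\nu<\infty)<1$. By (3), $\mathbf E_L[\nu]<\infty$. A lone player who starts at $b_\delta$ is indifferent, and her best plan is $\nu$. Thus $\nu$ attains the infimum in (4), and
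$$e^{b_\delta}\to e^b:=\mathbf E_L[\nu]/(1-\beta).$$

For (i), dividing by $u$ reduces the claim to $u=1$. The undiscounted loss of $\tau$ is at least its discounted loss, hence at least the discounted loss of $\sigma(b_\delta)$. If $y\ne b$, then $\sigma(b_\delta)\to\sigma(b)$ a.s., and Fatou's lemma applies. The case $y=b$ follows by letting $y\uparrow b$.

For (ii), the ladder height $-Z_\nu$ is nonlattice and has mean $D\,\mathbf E_L[\nu]$ by Wald's identity. Also, $m(x)$ is $\mathbf E_L[\nu]$ times the renewal measure of $[0,x)$. Blackwell's theorem gives the first limit, and monotonicity makes it locally uniform. The overshoot converges to the stationary excess distribution (Feller (1971, Chap. XI)). The Laplace transform of that distribution at $1$ is $(1-\beta)/(D\,\mathbf E_L[\nu])=e^{-b}/D$. *Q.E.D.*

### A.3. *Equilibria*

LEMMA 7: *Assume $p_0>\pi_*$, and consider an equilibrium.*

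(i) *Almost surely $\tau^i=\inf\{n:Y_n^i\le y^i_n\}$, where*
$$y_n^i=\hat b_n^i+\ln(s_n^i/h_n^i)\le b_\delta,\qquad 0\le\hat b_n^i\le b_\delta.\tag{5}$$
*In particular, $\tau^i\ge\sigma^i$, $\alpha(\tau^i)\le e^{b_\delta}$, and $s^i_n\ge S(n)^{N-1}>0$.*

(ii) *As $\delta\to1$, the two terms of (1) differ by $o(1)$ from $R\,\mathbf P_H(t^i<\infty)$ and $\mathbf E_L[t^i]$, respectively.*

PROOF: Part (i) is due to RSV; we recall the argument, by induction on $n$. Suppose the claim holds before stage $n$. Then $s_n^i\ge S(n)^{N-1}>0$, and each event $\{\tau^j\ge n\}$ is increasing in the increments of $Z^j$. These increments are stochastically larger under $H$, so $h_n^i\ge s_n^i$. In the absence of exits, $\hat Y_n=Y^i_n+\ln(h^i_n/s^i_n)$. Section A.1 now gives (5), ties having probability zero.

For (ii), player $i$ stays at stage $n$ only if $\hat Y_n\ge0$. By conditional independence and Jensen's inequality, $\mathbf E_L[e^{\hat Y_n/2}]\le\sqrt R\,r^n$. Thus $\mathbf P_L(t^i>n)\le\sqrt R\,r^n$, and $\mathbf E_L[(t^i)^2]=O(K^2)$. She drops out only if $\hat Y_n\le b_\delta$, so $R\,\mathbf P_H(t^i=n)\le e^{b_\delta}\mathbf P_L(t^i=n)$. The two differences are therefore at most $(1-\delta)e^{b_\delta}\mathbf E_L[t^i]$ and $(1-\delta)\mathbf E_L[(t^i)^2]$. Both are $O(K^2/R)$. *Q.E.D.*

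## B: PROOF OF THEOREM 2

Fix $\delta$ and an equilibrium. We use property P1 in Theorem 5 of RSV: with two players, the equilibrium cutoffs $\pi_n^i(\blacktriangle)$ can be chosen nonincreasing in $n$. Under full support the cutoffs at stages $n\ge1$ are unique, so $(y^i_n)_{n\ge1}$ is nonincreasing.

Fix a player $j$, with opponent $i$. Write $y_n:=y_n^j$ and $s_n:=s_n^j=\mathbf P_L(\tau^i\ge n)$. One has $h_n^j\ge h:=1-e^{b_\delta}/R>0$. With $q:=\mathbf P_L(\xi>0)>0$, monotonicity of the cutoffs of player $i$ gives
$$s_{n+2}\ge q^2s_n\qquad(n\ge2).\tag{6}$$

STEP 1: *Cutoffs fall more slowly than beliefs move.* Let $\psi(\lambda):=\ln\mathbf E_L[e^{\lambda\xi}]$. This function is strictly convex on $[0,1]$ and vanishes at both ends. Let $\lambda_0\in(0,1)$ be its minimizer. By Jensen's inequality, $-\psi(\lambda_0)\le\min\{\lambda_0D,(1-\lambda_0)\mathbf E_H[\xi]\}$. We may therefore choose
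$$-\psi(\lambda_0)<g<g'<\min\{D,\mathbf E_H[\xi]\}.$$

Take $\lambda\in(\lambda_0,1)$ with $\lambda\psi'(\lambda)-\psi(\lambda)<g$. Let $\mathbf Q$ be obtained from $\mathbf P_L$ by tilting each increment by $e^{\lambda\xi-\psi(\lambda)}$. Under $\mathbf Q$, one has $Z_n/n\to\psi'(\lambda)>0$, and the walk stays positive forever with positive probability. Hence, for large $n$,
$$S(n)\ge\mathbf E_{\mathbf Q}\big[e^{-\lambda Z_n+n\psi(\lambda)};\sigma>n\big]\ge e^{-gn}.$$
By Lemma 7, $y_n\ge-gn$ for large $n$.

STEP 2: *The news conveyed by an exit.* Since $g<D$, the probability $\mathbf P_L(\tau^j>n)\le\mathbf P_L(Z_n>-gn-K)$ decays exponentially. So there are $\zeta>0$ and an infinite set $\mathcal N$ of stages at which
$$\mathbf P_L(\tau^j=n)\ge\zeta\,\mathbf P_L(\tau^j\ge n).$$
Choose $x$ with $\mathbf P_L(\xi<-x)\le\zeta/2$. For $n\in\mathcal N$, the last increment is at least $-x$ with $\mathbf P_L$-probability at least $1/2$, given $\tau^j=n$. In that case $Z^j_n\ge y_{n-1}-K-x$. On the other hand, $Z_n^j\le y_n-K$ whenever $\tau^j=n$. For large $n\in\mathcal N$, it follows that
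$$K-y_n\le\chi_n:=\ln\frac{\mathbf P_L(\tau^j=n)}{\mathbf P_H(\tau^j=n)}\le gn+K+x+\ln2 .$$

After an exit of player $j$ at stage $n$, player $i$ is alone. She drops out at the first stage $k>n$ with $Z_k^i\le z_n:=b_\delta-K+\chi_n$. By (5), for large $n\in\mathcal N$,
$$\ln(h/s_n)\le z_n\le g'n.\tag{7}$$

STEP 3: *Raising one cutoff.* Replace $y_n$ by $y_n+\eta$, where $n\in\mathcal N$ and $0<\eta\le1$. Play changes only on the event
$$E:=\{\tau^j>n,\ Y_n^j\le y_n+\eta\}.$$
Let $\mu:=\mathbf P_L(E)$, which is positive by full support. By (5), $R\,\mathbf P_H(E)\le e^{b_\delta+1}s_n\mu/h$. In this step, $o(\cdot)$ refers to $n\to\infty$ in $\mathcal N$ and is uniform in $\eta$.

The high-state loss of player $i$ rises by at most
$$R\,\mathbf P_H(E)\,\delta^{n+1}\,\mathbf P_H(Z_k\le g'n\text{ for some }k>n)=o(\delta^{n+1}s_n\mu),$$
by the strong law of large numbers.

Consider her low-state loss on $E$, from stage $n+1$ on. Before the change, she stays at stage $n+1$ whenever $\tau^i\ge n+2$. By (6), this loss is at least $\delta^{n+1}q^2s_n\mu$. After the change, it is at most $\delta^{n+1}\mu\,\mathbf P_L(Z_{n+1}>z_n)/(1-\delta)$. By (7), $Z_{n+1}-z_n\to\infty$ a.s. under $\mathbf P_H$, and
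$$\mathbf P_L(Z_{n+1}>z_n)=e^{-z_n}\,\mathbf E_H\big[e^{-(Z_{n+1}-z_n)};Z_{n+1}>z_n\big]=o(s_n).$$
We can thus fix $n\in\mathcal N$ and $\kappa>0$ such that $\Lambda^i$ falls by at least $\kappa\mu$, for every $\eta\in(0,1]$.

Player $j$ now drops out at some values $\hat Y\in(\hat b_n^j,\hat b^j_n+\eta]$. By (4), her remaining loss from staying at these values was at least $e^{\hat b_n^j}$. Hence $\Lambda^j$ rises by at most $e^{b_\delta}(e^\eta-1)\mu$.

STEP 4: *Raising both cutoffs.* Fix such a stage $n_j$ for each player $j$. For small $\mu$, Assumption A and full support allow us to choose $\eta_1,\eta_2$ with $\mathbf P_L(E_1)=\mathbf P_L(E_2)=\mu$, and $\eta_j\to0$ as $\mu\to0$.

Outside $E_1\cap E_2$, the joint effect of the two changes on the integrands in (1) is the sum of their separate effects. That event has probability $O(\mu^2)$ under both types, and the integrands are bounded. Each loss therefore changes by at most $-\kappa\mu+o(\mu)$ for some $\kappa>0$. This is negative for small $\mu$. *Q.E.D.*

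## C: THE FIRST EXIT

In Sections C–E, $N$ is fixed, $D<\infty$, and $\delta\to1$. Profiles may depend on $\delta$ in an arbitrary way, which yields the uniformity asserted in the theorems.

### C.1. *A Reduced Game*

For $\tau=(\tau^1,\dots,\tau^N)$, define
$$\hat t^{\,i}(\tau):=\min\{\tau^i,T^{-i}+1\},\qquad C^i(\tau):=\alpha(\tau^i)+\mathbf E_L[\hat t^{\,i}(\tau)].$$
In every profile, $t^i\ge\hat t^{\,i}$.

LEMMA 8: (i) *If $\alpha(\tau^j)=O(1)$ for $j\ne i$, then player $i$ can complete any $\tau^i$ into a strategy with loss at most $C^i(\tau)+o(1)$.*

(ii) *In equilibrium, $R\,\mathbf P_H(t^i<\infty)=\alpha(\tau^i)+o(1)$ and $\mathbf E_L[t^i]=\mathbf E_L[\hat t^{\,i}]+o(1)$. Moreover, no change in $\tau^i$ lowers $C^i$ by more than $o(1)$.*

(iii) $\Lambda^*\ge\inf_\tau\frac1N\sum_iC^i(\tau)-o(1)$.

PROOF: (i) Fix $x>0$. After seeing an exit, let player $i$ drop out as soon as $Z^i_n\le-x$. Under $H$, the walk $Z^i$ reaches $-x$ with probability at most $e^{-x}$. By independence, her high-state loss is at most $\alpha(\tau^i)+e^{-x}\sum_{j\ne i}\alpha(\tau^j)$. By (3),
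$$\mathbf E_L[t^i-\hat t^{\,i}]\le\sum_n\mathbf P_L(T^{-i}<n)\,e^{x/2}r^n .$$
For fixed $n$, $\mathbf P_H(T^{-i}<n)=O(1/R)$. Since $\mathbf P_L$ and $\mathbf P_H$ are equivalent on the first $n$ stages, $\mathbf P_L(T^{-i}<n)\to0$. The sum thus tends to zero by dominated convergence. Now let $x\to\infty$.

(ii) By Lemma 7(i), $\mathbf P_H(T^{-i}=\infty)=1-O(1/R)$. Hence
$$R\,\mathbf P_H(t^i<\infty)\ge\alpha(\tau^i)-o(1),\qquad\mathbf E_L[t^i]\ge\mathbf E_L[\hat t^{\,i}].$$
By Lemma 7(ii), the left-hand sides add up to $\Lambda^i+o(1)$. By (i) and the equilibrium property, $\Lambda^i\le C^i(\tilde\tau^i,\tau^{-i})+o(1)$ for every $\tilde\tau^i$, including $\tau^i$. All three claims follow.

(iii) The loss of a lone player is $O(K)$, so we need only consider profiles with losses $O(K)$. Let $n_0:=\lceil K^2\rceil$. Since $R\delta^{n_0}\mathbf P_H(T\le n_0)\le\sum_j\Lambda^j$, one has $\mathbf P_H(T\le n_0)=O(K/R)$. Therefore
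$$R\,\mathbf E_H[\delta^{t^i}]\ge R\delta^{n_0}\,\mathbf P_H(\tau^i\le n_0)\,\mathbf P_H(T^{-i}>n_0)=R\,\mathbf P_H(\tau^i\le n_0)-o(1).$$
The low-state loss is at least $\mathbf E_L[\hat t^{\,i}(\tau)\wedge n_0]-(1-\delta)n_0^2$.

Set $\tilde\tau^j:=\tau^j$ if $\tau^j\le n_0\wedge\sigma^j(-K)$, and $\tilde\tau^j:=\sigma^j(-K)$ otherwise. Then $\alpha(\tilde\tau^i)\le R\,\mathbf P_H(\tau^i\le n_0)+1/R$, and
$$\hat t^{\,i}(\tilde\tau)\le\hat t^{\,i}(\tau)\wedge n_0+(\sigma^i(-K)-n_0)^+ .$$
By (3), the last term has expectation at most $Rr^{n_0}/(1-r)\to0$. Thus $C^i(\tilde\tau)\le\Lambda^i+o(1)$. *Q.E.D.*

### C.2. *Separation of the Players*

We next show that bounded changes in the thresholds rarely affect who drops out first. Throughout this subsection the underlying probability is $\mathbf P_L$.

First, $\varepsilon_\delta:=\sup_n\mathbf P_L(\sigma=n)\to0$. Indeed, conditioning on the last increment gives
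$$\mathbf P_L(\sigma=n)\le(1+\mathbf E_L|\xi|)\,\sup_x\mathbf P_L(x<Z_{n-1}\le x+1).$$
The supremum is $O(n^{-1/2})$ for every nondegenerate random walk (Petrov (1995, Chap. 2)). For fixed $n$, $\mathbf P_L(\sigma\le n)\to0$ because $K\to\infty$.

Choose $\ell\to\infty$ and integers $k$ such that $\ell\le K/2$, $\ell/k\to0$, and $k\varepsilon_\delta\to0$. Let
$$\rho^i:=\sigma^i(\ell),\qquad W^i:=[\rho^i,\sigma^i(-\ell)].$$
The window $W^i$ contains $\sigma^i$, and its expected length is at most $m(2\ell)=o(k)$. For $i\ne j$, $\mathbf P_L(|\sigma^i-\sigma^j|\le2k)\le(4k+1)\varepsilon_\delta$. Hence, with probability tending to one, the windows have length at most $k$ and are pairwise disjoint. Also, for any random time $\tau$ with values in $W^i$,
$$\sup_n|\mathbf P_L(\tau\ge n)-S(n)|\to0.\tag{8}$$

Let $I^i$ be the indicator of $\{\rho^i<\rho^j\text{ for all }j\ne i\}$, and let $U^i:=\mathbf E_L[I^i\mid\rho^i]$. Since $\varepsilon_\delta\to0$, $S(\sigma^i)$ converges in law to a variable $V$ uniform on $[0,1]$. Together with (8), this gives
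$$\max_{n\in W^i}\big|S(n)^{N-1}-U^i\big|\to0\ \text{ in probability},\qquad U^i\to V^{N-1}\ \text{ in law}.\tag{9}$$

By Lemma 6(ii), $Y^i_{\rho^i}\to\infty$ in probability. Let $x$ be a function of $\rho^i$ with values in a fixed bounded interval, and let $\mathcal F_\rho$ be the private information of player $i$ at stage $\rho^i$. The strong Markov property and Lemma 6(ii) yield
$$\mathbf E_L[\sigma^i(x)-\sigma^i\mid\mathcal F_\rho]-\frac{b-x}D\to0,\qquad\mathbf E_L\big[e^{Y^i_{\sigma^i(x)}}\mid\mathcal F_\rho\big]-\frac{e^{x-b}}D\to0.\tag{10}$$
All terms are bounded, so the convergence holds in $L^1$.

Given $M>b$, call $\tau$ *$M$-regular* if $\sigma^j(M)\le\tau^j\le\sigma^j(-M)$ for all $j$. The variables $\Delta^j:=\sigma^j(-M)-\sigma^j(M)$ are uniformly integrable, being stochastically dominated by the time that $Z$ takes to reach $-2M$.

LEMMA 9: *For fixed $M$, uniformly over $M$-regular $\tau$,*
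$$\mathbf E_L[\hat t^{\,i}(\tau)]=B+\sum_j\mathbf E_L\big[U^j(\tau^j-\sigma^j)\big]+o(1).$$

PROOF: When the windows are disjoint, the same player is first for $(\rho^j)$, for $(\sigma^j)$, and for $(\tau^j)$. Then
$$\hat t^{\,i}(\tau)-\min_j\sigma^j=1-I^i+\sum_jI^j(\tau^j-\sigma^j).$$
Both sides are always bounded in absolute value by $1+\sum_j\Delta^j$, so their expectations differ by $o(1)$. By independence across players, $I^j$ may be replaced by $U^j$ in the expectation. Finally, $\mathbf E_L[U^i]\to1/N$ by (9). *Q.E.D.*

## D: PROOF OF THEOREM 3

### D.1. *Proof of E1*

STEP 1: *The probability that nobody has left.* Fix $\varepsilon\in(0,1)$. If $S(n)\ge\varepsilon$, Lemma 7 shows that all cutoffs up to stage $n$ are at least $(N-1)\ln\varepsilon$, which eventually exceeds $-\ell$. By (8),
$$S(n)\le\mathbf P_L(\tau^j\ge n)\le\mathbf P_L(\sigma^j(-\ell)\ge n)\le S(n)+o(1).$$
At the last such stage, $S\le\varepsilon+\varepsilon_\delta$. Hence $\mathbf P_L(\tau^j\ge n)\le\varepsilon+o(1)$ at all later stages. As $\varepsilon$ is arbitrary,
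$$\sup_n\big|s_n^i-S(n)^{N-1}\big|\to0.\tag{11}$$
In addition, $h_n^i=1-O(1/R)$ uniformly in $n$.

STEP 2: *The option value of watching the others vanishes.* We claim that $\hat b_n^i\to b$, uniformly over stages with $S(n)\ge\varepsilon$. Fix $\delta_0<1$ and an integer $J\ge1$. Given $T^{-i}\ge n$, the probability that $T^{-i}\le n+J$ is $o(1)$ under both types, by Step 1.

Consider any plan $t$ in (4). Let $t'$ be the number of stages for which it stays in if nobody else leaves. The numerator in (4) is at least $\mathbf E_L[t'\wedge J]-o(1)$, and the denominator is at most $\mathbf P_H(t'\ge J)+o(1)$.

Now $t'\wedge J$ is a plan available to a lone player with discount factor $\delta_0$. Applying (4) to that player gives
$$\mathbf E_L[t'\wedge J]\ge e^{b_{\delta_0}}(1-\delta_0^J)\,\mathbf P_H(t'\ge J).$$
Since $\mathbf E_L[t'\wedge J]\ge1$, we obtain $e^{\hat b_n^i}\ge e^{b_{\delta_0}}(1-\delta_0^J)-o(1)$. Let $J\to\infty$, and then $\delta_0\to1$. The claim follows, because $\hat b_n^i\le b_\delta$.

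Combining the claim with (5) and (11), and letting $\varepsilon\to0$, we get
$$\sup_n\big|e^{y_n^i-b}-S(n)^{N-1}\big|\to0.\tag{12}$$
By (2), $\pi_*\to0$, and the odds of $\pi_n^i(\blacktriangle)$ are $e^{y_n^i-b_\delta}$ times those of $\pi_*$. This proves E1.

### D.2. *Proof of E2*

Fix $M>b$. The profile $\tau_M$ given by $\tau_M^j:=\tau^j\wedge\sigma^j(-M)$ is $M$-regular, and has cutoffs $\max\{y_n^j,-M\}$. Let $x^j:=\max\{b+\ln U^j,-M\}$. By (9) and (12), for each $\eta>0$,
$$\sigma^j(x^j+\eta)\le\tau^j_M\le\sigma^j(x^j-\eta)$$
with $\mathbf P_L$-probability tending to one. The two bounds are integers, and by (10) their difference has expectation $2\eta/D+o(1)$. As $\eta$ is arbitrary, $\mathbf P_L(\tau_M^j\ne\sigma^j(x^j))\to0$.

Uniform integrability, Lemma 9, (9), and (10) now give
$$\alpha(\tau_M^i)\to\frac1D\,\mathbf E\big[\max\{V^{N-1},e^{-M-b}\}\big],$$
$$\mathbf E_L[\hat t^{\,i}(\tau_M)]-B\to\frac ND\,\mathbf E\big[V^{N-1}\min\{-\ln V^{N-1},M+b\}\big].$$
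One has
$$\mathbf E[V^{N-1}]=\frac1N,\qquad\mathbf E\big[-V^{N-1}\ln V^{N-1}\big]=\frac{N-1}{N^2}.\tag{13}$$
As $M\to\infty$, the two limits therefore tend to $1/(ND)$ and $(1-1/N)/D$.

It remains to remove the truncation. First, $0\le\alpha(\tau_M^j)-\alpha(\tau^j)\le e^{-M}$. Next, a unilateral switch to $\tau_M^j$ lowers $\hat t^{\,j}$ by $(\hat t^{\,j}(\tau)-\sigma^j(-M))^+$. By Lemma 8(ii), this quantity has expectation at most $e^{-M}+o(1)$. Since $\hat t^{\,i}\le\hat t^{\,j}+1$,
$$0\le\hat t^{\,i}(\tau)-\hat t^{\,i}(\tau_M)\le\sum_j\big(\hat t^{\,j}(\tau)-\sigma^j(-M)\big)^+ .$$
The truncation thus changes $\mathbf E_L[\hat t^{\,i}]$ by at most $Ne^{-M}+o(1)$. Letting $M\to\infty$ and applying Lemmas 8(ii) and 7(ii) proves E2.

### D.3. *Proof of E3*

Here $\tau^j=\sigma^j$ for all $j$. By Lemmas 6(ii) and 9, $\alpha(\sigma^i)\to1/D$ and $\mathbf E_L[\hat t^{\,i}]=B+o(1)$. Lemma 8(i) gives $\Lambda^i\le B+1/D+o(1)$.

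Conversely, $\hat t^{\,i}\le\sigma^i$, and $\mathbf E_L[(\sigma^i)^2]=O(K^2)$ by (3). The high-state loss is therefore at least
$$\mathbf P_H(T^{-i}=\infty)\,\mathbf E_L\big[\delta^{\sigma^i}e^{Y^i_{\sigma^i}}\big]=1/D-o(1).$$
The low-state loss is at least $\mathbf E_L[\hat t^{\,i}]-(1-\delta)\mathbf E_L[(\sigma^i)^2]=B-o(1)$. *Q.E.D.*

## E: PROOF OF THEOREM 4

### E.1. *The Lower Bound in S1*

By Lemma 8(iii), it suffices to bound the average of the $C^i(\tau)$ from below, for arbitrary $\tau$. Fix $M>b+\ln N$ with $Nc_0e^{-M}\le1-\beta$, where $\beta$ is as in the proof of Lemma 6.

STEP 1: *Reduction to regular profiles.* Replace $\tau^j$ by $\tau^j\vee\sigma^j(M)$. On the event $\{\tau^j<\sigma^j(M)\}$, let $y:=Y^j_{\tau^j}>M$, and condition on the information of player $j$ at $\tau^j$. Each of the $N$ times $\hat t^{\,i}$ rises in expectation by at most $m(y-M)\le c_0e^{y-M}$.

The walk now stops no higher than its first value below $y$ after $\tau^j$. The conditional expectation of $e^{Y}$ at the stopping time thus falls from $e^y$ to at most $\beta e^y$. By the choice of $M$, $\sum_iC^i$ does not increase.

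Next, cap the new stopping time at $\sigma^j(-M)$. This raises no $\hat t^{\,i}$, and raises $\alpha$ by at most $e^{-M}$. After doing both for every $j$, the profile is $M$-regular, and the average of the $C^i$ has risen by at most $e^{-M}$.

STEP 2: *Regular profiles.* Let $u^j:=NU^j$. By Lemma 9,
$$\frac1N\sum_iC^i(\tau)=B+\frac1N\sum_j\mathbf E_L\Big[u^j(\tau^j-\sigma^j)+e^{Y^j_{\tau^j}}\Big]+o(1).$$
Condition the $j$th term on the information of player $j$ at $\rho^j\le\tau^j$. This fixes $u^j$, and leaves a one-player problem.

If $u^j\ge e^{-M-b}$, Lemma 6(i) bounds the conditional expectation from below by its value at $\sigma^j(b+\ln u^j)$. By (10), that value is $u^j(1-\ln u^j)/D$, up to an error that vanishes in $L^1$. If $u^j<e^{-M-b}$, the conditional expectation is at least $-e^{-M}m(M)$.

With $u:=NV^{N-1}$, we conclude from (9) that
$$\liminf(\Lambda^*-B)\ge\frac1D\,\mathbf E\big[u(1-\ln u);u\ge e^{-M-b}\big]-e^{-M}\big(1+m(M)\big).$$
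By (13), the right-hand side tends to $(2-1/N-\ln N)/D$ as $M\to\infty$. This is the constant in S1.

### E.2. *Proof of S2 and of the Upper Bound in S1*

Consider a second game, in which $R$ is replaced by $cR$ for a fixed $c>0$, through a change in either the discount factor or the prior. Mark its quantities with a prime. In terms of the original walk $Y$, its lone player stops at $\sigma(b_{\delta'}-\ln c)$. Apply Lemma 9 in both games to the profile formed by these stopping times. With (10), we obtain
$$B'=B+\frac{\ln c}{D}+o(1).\tag{14}$$

Take $c=1/N$, and any equilibrium of the second game. By E2 and (14),
$$R\,\mathbf P_H(t^i<\infty)\to\frac1D,\qquad\mathbf E_L[t^i]=B+\frac{1-1/N-\ln N}D+o(1).$$
The sum of these two quantities bounds from above the loss of each player in the original game. It matches the lower bound on the average loss. This proves S1, the first claim of S2, and the claim in Section 2.1.

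When $1-\delta'=N(1-\delta)$, (2) gives $\pi_*'/\pi_*\to N$, and (8) gives $\sup_n|S'(n)-S(n)|\to0$. The second claim of S2 follows from E1.

### E.3. *Proof of S3*

Let a profile have average loss $\Lambda^*+o(1)$ and average high-state loss $\bar\alpha$. If the prior odds are multiplied by $c$, its average loss becomes $\Lambda^*+(c-1)\bar\alpha+o(1)$. By S1 and (14), the second-best loss becomes $\Lambda^*+(\ln c)/D+o(1)$. Hence
$$(c-1)\bar\alpha\ge\frac{\ln c}D-o(1)\qquad\text{for every }c>0.$$
Letting $c\downarrow1$ and $c\uparrow1$ gives $\bar\alpha\to1/D$. *Q.E.D.*

## F: PROOF OF THEOREM 5

Under $\mathbf P_L$, $Z_n$ is normal with mean $-Dn$ and variance $2Dn$. For $x\ge0$, set
$$v(x):=\big(\sqrt{a+x}-\sqrt a\big)^2/D .$$
For $x>0$, the function $w\mapsto(x-Dw)^2/(4Dw)$ decreases on $(0,x/D)$ and equals $a$ at $w=v(x)$. The usual bounds on normal tails give
$$N\,\mathbf P_L\Big(\min_{n\le wK}Z_n\le-xK\Big)\to0\qquad\text{if }0<w<v(x),\tag{15}$$
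$$\frac NK\,\mathbf P_L\big(Z_{\lceil wK\rceil}\le-xK\big)\to\infty\qquad\text{if }w>v(x).\tag{16}$$
Note also that if $\mathbf P_L(T\le wK)\to0$, then every player's loss is at least $(w-o(1))K$, because $(1-\delta)K\to0$.

STEP 1: *Equilibria.* Fix $x\in(0,1)$. By Lemma 7(i), a first exit requires $Z^i_n\le b_\delta-K$, and eventually $b_\delta-K\le-xK$. By (15), $\mathbf P_L(T\le wK)\to0$ for $w<v(x)$. Letting $w\uparrow v(x)$ and $x\uparrow1$ gives the bound on equilibrium losses.

STEP 2: *A lower bound on $\Lambda^*$.* Only the case $a<1$ needs proof. Fix $0<x<1-a$ and $w<v(x)$, and let $n:=\lfloor wK\rfloor$. As before, it suffices to consider profiles with average loss $O(K)$. For these, $R\delta^n\mathbf P_H(T\le n)=O(NK)$, so that
$$\sum_i\mathbf P_H(\tau^i\le n)\le-\ln\mathbf P_H(T>n)\le R^{a-1+o(1)}.$$
A change of measure gives $\mathbf P_L(\tau^i\le n,\ Z^i_{\tau^i}>-xK)\le R^x\,\mathbf P_H(\tau^i\le n)$. With (15), we obtain
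$$\mathbf P_L(T\le n)\le o(1)+R^{x+a-1+o(1)}\to0.$$
Hence $\liminf\Lambda^*/K\ge v(1-a)=(1-\sqrt a)^2/D$.

STEP 3: *An upper bound on $\Lambda^*$.* Fix $x>\max\{1-a,0\}$, a number $w>v(x)$, and an integer $J>1/x$. Let $n:=\lceil wK\rceil$, and define $z$ by $N\,\mathbf P_L(Z_n\le z)=K$. By (16), eventually $z\le-xK$, so that $\mathbf P_H(Z_n\le z)\le KR^{-x}/N$.

Consider the following profile. Nobody drops out before stage $n$. At stage $n$, player $i$ drops out if $Z^i_n\le z$. If at least $J$ players do so, all the others drop out at stage $n+1$. Otherwise, each remaining player drops out at the first later stage at which $Y^i\le0$.

The high-state loss of each player is at most
$$R\Big(\frac{KR^{-x}}N+(KR^{-x})^J+\frac1R\Big)=1+o(1).$$
Under $L$, the number of her opponents who drop out at stage $n$ is binomial, with a mean that tends to infinity. It is below $J$ with probability $o(1)$, independently of her own payoffs. By (3), her low-state loss is at most
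$$n+1+o(1)\sum_k\mathbf P_L(Y_k>0)=wK+o(K).$$
Letting $w\downarrow v(x)$ and $x\downarrow\max\{1-a,0\}$ completes the proof. *Q.E.D.*

## REFERENCES

BOLTON, P., AND C. HARRIS (1999): "Strategic Experimentation," *Econometrica*, 67, 349–374.

CHAMLEY, C., AND D. GALE (1994): "Information Revelation and Strategic Delay in a Model of Investment," *Econometrica*, 62, 1065–1085.

FELLER, W. (1971): *An Introduction to Probability Theory and Its Applications*, Vol. II (Second Ed.). New York: Wiley.

HAREL, M., E. MOSSEL, P. STRACK, AND O. TAMUZ (2021): "Rational Groupthink," *Quarterly Journal of Economics*, 136, 621–668.

KARAMCHED, B., S. STOLARCZYK, Z. P. KILPATRICK, AND K. JOSIĆ (2020): "Bayesian Evidence Accumulation on Social Networks," *SIAM Journal on Applied Dynamical Systems*, 19, 1884–1919.

KELLER, G., S. RADY, AND M. CRIPPS (2005): "Strategic Experimentation with Exponential Bandits," *Econometrica*, 73, 39–68.

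LORDEN, G. (1977): "Nearly-Optimal Sequential Tests for Finitely Many Parameter Values," *Annals of Statistics*, 5, 1–21.

MURTO, P., AND J. VÄLIMÄKI (2011): "Learning and Information Aggregation in an Exit Game," *Review of Economic Studies*, 78, 1426–1461.

NAYYAR, A., AND D. TENEKETZIS (2010): "Decentralized Detection with Signaling," arXiv:1005.3062.

PETROV, V. V. (1995): *Limit Theorems of Probability Theory*. Oxford: Oxford University Press.

RENAULT, J., E. SOLAN, AND N. VIEILLE (2025): "Strategic Experimentation with Private Payoffs," arXiv:2512.06180.

ROSENBERG, D., E. SOLAN, AND N. VIEILLE (2007): "Social Learning in One-Arm Bandit Problems," *Econometrica*, 75, 1591–1611.

SMITH, L., P. N. SØRENSEN, AND J. TIAN (2021): "Informational Herding, Optimal Experimentation, and Contrarianism," *Review of Economic Studies*, 88, 2527–2554.

VIVES, X. (1997): "Learning from Others: A Welfare Analysis," *Games and Economic Behavior*, 20, 177–200.
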